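# Finite-Time Wind Rejection with Local Stability for Every Suspended Load: A Quadrotor Design and a Lower Bound for Smooth Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies whether a hovering quadrotor can remove the position error caused by constant wind and remain stable under an unknown, unmeasured suspended load. The load is frictionless and attached at the center of mass, the body-rate loop is ideal, and feedback is continuous-time and noise-free. First, a lower bound on the static error is proved for well-posed, time-invariant $C^1$ controllers, even with an exact disturbance estimate. If such a controller rejects constant forces exponentially, then for every payload mass some cable length makes hover unstable. Then, a Hölder continuous controller based on a fixed-time disturbance observer is constructed. Near hover, it rejects constant wind on the unloaded vehicle in finite time. With the same gains, it locally asymptotically stabilizes every hanging chain of point masses, whatever the masses, lengths and number of links. The region of attraction depends on the load. The Hölder exponent can be arbitrarily close to one.

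**Index Terms**—Fixed-time disturbance observer, finite-time control, performance limitation, suspended load, quadrotor UAV.

## I. Introduction

Quadrotors used for delivery face wind and unknown payloads together. A common remedy is to lump both into one force, estimate it, and compensate it. In [1], a fixed-time disturbance observer (FxTDO) recovers this force exactly and passes it to a model predictive controller (MPC), and the scheme is flown with a swaying payload. The analysis in [1] treats the lumped force as an external signal. The force of a payload, however, responds to the motion of the vehicle, so compensating it closes a second feedback loop.

Controllers for suspended loads differ in how much they know about the load. In [2] and [3], a single link and a multi-link cable are stabilized using the load states and parameters. In [4], the swing and its frequency are estimated by an extended Kalman filter, and the swing is damped through a set-point correction. Guarantees for all loads usually come from passivity. In [5], it is shown that a linear time-invariant system is stable with every passive environment exactly when it is passive itself, which conflicts with integral action on position. The corresponding force-to-position theory is that of negative imaginary systems [6], [7]. Nonlinear feedback is known to remove other linear limitations. In [8], an adaptive gain search regulates very large plant families, and in [9], reset control overcomes an overshoot constraint.

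**Motivations:** The estimate in [1] is already exact, so further improvement must come from the way it is used. Holding the position perfectly is not enough, because the load then swings forever. A passive vehicle damps the swing but yields to the wind. This paper asks whether one controller can have both zero static error and stability for all loads. There are two contributions, under the idealizations of Section II.

1. A lower bound on the static error is proved for well-posed, time-invariant $C^1$ controllers that tolerate all cable lengths (Theorem 1). In contrast to [5], the environment is one pendulum of prescribed mass, and only its length varies. The controller may couple the axes. For decoupled feedback of the form used in [1], the critical length and the least admissible static error are found exactly (Theorem 2).
2. An explicit time-invariant Hölder continuous controller is shown to escape this bound on the nonlinear three-dimensional model (Theorem 3). Locally, it rejects constant wind on the unloaded vehicle in finite time, and it stabilizes every chain without identifying it. To the author's knowledge, no earlier controller has been proved to have both properties.

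Section II gives the model and the objective. Section III proves the lower bound and presents the design. Section IV evaluates the critical length for the weights of [1], and Section V draws conclusions.

## II. Model and Control Objective Statement

Masses and forces are divided by the vehicle mass. The unit vector $e_z$ points down, $|\cdot|$ is the Euclidean norm, and $\lceil x\rfloor^r=|x|^{r-1}x$. As in the prediction model of [1], the inputs are the thrust $T>0$ and the body rate $\omega$:

$$\dot p=v,\qquad \dot v=a+f_d,\qquad a=ge_z-TRe_z,\qquad \dot R=R[\omega]_\times. \tag{1}$$

A *load* consists of a mass $\mu_0\ge0$ fixed at the center of mass and a chain of $n\ge0$ point masses $\mu_i>0$ hanging from that point. The links are rigid and massless, have lengths $\ell_i>0$, and are joined by frictionless spherical joints. Let $\mu$ be the total mass of the load. Let $q_i\in\mathbb R^2$ be the horizontal offset of mass $i$ from the vehicle, and put $\chi=(q,\dot q)$. The lumped disturbance is

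$$f_d=w+\mu ge_z+\varphi, \tag{2}$$

where $w$ is the wind force on the vehicle and $\varphi$ is the force of the load in excess of its weight.

The FxTDO of [1], with its outer gains absorbed into the coefficients, is

$$\begin{aligned}
\dot{\hat v}&=a+\hat f_d+\alpha_1\lceil\eta_1\rfloor^{1/2}+\alpha_2\eta_1+\alpha_3\lceil\eta_1\rfloor^{1/(1-d_\infty)},\\
\dot{\hat f}_d&=\beta_1\lceil\eta_1\rfloor^{0}+\beta_2\eta_1+\beta_3\lceil\eta_1\rfloor^{(1+d_\infty)/(1-d_\infty)}.
\end{aligned} \tag{3}$$

Here $\alpha_i,\beta_i>0$ and $0<d_\infty<1$. The errors are $\eta_1=v-\hat v$ and $\eta_2=f_d-\hat f_d$. Solutions are taken in the sense of Filippov, and stability refers to all solutions.

The controller may use $p$, $v$, $R$ and $\hat f_d$, but neither the state nor the parameters of the load. The objective is to stabilize $p=0$, $\chi=0$ for every load and every constant wind allowed by the following assumption. Yaw regulation is not part of the objective.

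**Assumption 1:** The wind is continuously differentiable, $|\dot w|\le\bar\delta$, and $e_z\cdot w\ge-g/2$.

The last condition only keeps the required thrust away from zero.

## III. Lower Bound and Design of the Finite-Time Controller

This section first collects four lemmas, then treats smooth controllers, and finally constructs the new controller. The symbols $c,C$ denote positive constants that may depend on the gains and the load and may change from line to line.

### A. Related Lemmas

**Lemma 1** (see [11]): Let $X$ and $Y\ge0$ be continuous and homogeneous of the same positive degree for the same weights. If $X<0$ at every nonzero point where $Y=0$, then $X-KY$ is negative definite for all large $K$.

**Lemma 2** ([14, Ch. II]): Let $\Psi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\operatorname{Im}\Psi\ge0$ on the upper half-plane. Then

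$$\Psi(x)=c_0+c_1x+\int_{(-\infty,0]}\Big(\frac1{t-x}-\frac t{1+t^2}\Big)\,dm(t)$$

for a real $c_0$, some $c_1\ge0$ and a positive measure $m$. In particular, $\Psi$ is concave on $(0,\infty)$.

**Lemma 3:** Write $b=\dot v$. Near $\chi=0$, every load has the following properties.

(a) $\dot\chi=F(\chi,b)$ and $\varphi=\varphi_0(\chi)-M(\chi)b$, where the functions are smooth, $F(0,0)=0$, $\varphi_0(0)=0$ and $M=M^{\mathsf T}\succeq0$.

(b) There is a smooth $E(\chi,v)$ with $\dot E=-v\cdot\varphi$ and
$$c|\chi|^2-C|v|^2\le E\le C(|\chi|^2+|v|^2).$$

(c) The matrix $A_L=\partial_\chi F(0,0)$ is nonsingular. With $C_L=\varphi_0'(0)$, the pair $(C_L,A_L)$ is observable.

**Proof:** Let $h(q)$ be the mass-weighted sum of the positions of the masses relative to the vehicle, and let $J=h'(q)$. The kinetic energy of the load is

$$K=\tfrac{\mu}{2}|v|^2+v\cdot J\dot q+\tfrac12\dot q^{\mathsf T}D(q)\dot q,\qquad D\succ0 .$$

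With $q_0=0$ and $\pi_i=g(\mu_i+\dots+\mu_n)/\ell_i$, its relative potential energy is

$$\Pi=ge_z\cdot(h(0)-h(q))=\tfrac12\sum_i\pi_i|q_i-q_{i-1}|^2+O(|q|^4).$$

Lagrange's equations give $D\ddot q=-J^{\mathsf T}b-\nabla\Pi+O(|\dot q|^2)$, and the momentum balance gives $\varphi=-\mu b-\ddot h$. This proves (a) with $M=\mu I-JD^{-1}J^{\mathsf T}$, which is a Schur complement of the nonnegative form $K$. The work–energy identity proves (b) with $E=K+\Pi$.

For $b=0$, and with $\pi_{n+1}=0$, the linearized equations are

$$\mu_i\ddot q_i=\pi_{i+1}(q_{i+1}-q_i)-\pi_i(q_i-q_{i-1}).$$

The stiffness matrix is positive definite, so $A_L$ is nonsingular. The horizontal output is $\pi_1q_1$. If it vanishes identically, then so do $q_2,\dots,q_n$ in turn. This proves (c). ∎

The next lemma is a local form of the convergence results in [1] and [12]. A proof is included so that no gain condition is needed.

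**Lemma 4:** For any positive gains in (3), there is $\delta_0>0$ with the following property. While $|\dot f_d|\le\delta_0$, every sufficiently small error $\eta=(\eta_1,\eta_2)$ reaches zero in finite time and stays there. The reaching time and $\sup|\eta|$ tend to zero with $|\eta(0)|$.

**Proof:** Let $h_o=\beta_1|\eta_1|+|\eta_2|^2/2$. For $\eta_1\ne0$ and $h_o,\delta_0\le1$, differentiation gives

$$\tfrac{d}{dt}h_o^{3/2}\le-\tfrac32\alpha_1\beta_1^{3/2}|\eta_1|+Ch_o(\delta_0+h_o),\qquad
\tfrac{d}{dt}(\eta_1\cdot\eta_2)\ge\tfrac12|\eta_2|^2-C|\eta_1| .$$

For small $\epsilon>0$, the locally Lipschitz function $V_o=h_o^{3/2}-\epsilon\,\eta_1\cdot\eta_2$ is comparable to $h_o^{3/2}$. It then satisfies $\dot V_o\le-cV_o^{2/3}$ when $\delta_0$ and $h_o$ are small. At almost every time with $\eta_1=0$, one has $\eta_2=\dot\eta_1=0$ and $\dot V_o=0$. The inequality therefore holds almost everywhere, and integrating it proves the claim. ∎

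### B. Lower Bound for Smooth Controllers

Consider any finite-dimensional controller

$$\dot x_c=F_c(x_c,p,v,R,\hat f_d),\qquad (T,\omega)=K_c(x_c,p,v,R,\hat f_d), \tag{4}$$

with $F_c$ and $K_c$ of class $C^1$. It need not use $\hat f_d$, and $x_c$ may contain integrators or other observers.

Fix $\mu>0$. Suppose that (1) and (4), with $\hat f_d=f_d\equiv\mu ge_z$, have a Lyapunov stable equilibrium. Let $G(s)$ be the $3\times3$ transfer matrix from $f_d$ to $p$ of the linearization there, with $\hat f_d=f_d$.

Suppose also that $G$ has no pole at $0$, as is the case under exponential stability. Then $G(0)$ is the static position error per unit force. The thrust is vertical at the equilibrium, so

$$\lim_{s\to\infty}s^2G(s)=\begin{bmatrix}I_2&0\\ *&d\end{bmatrix},\qquad d=1-\frac{\partial T}{\partial \hat f_{d,z}} . \tag{5}$$

The loop is called *well posed* if $1+\mu d\ne0$. This includes exact vertical compensation ($d=0$) and the absence of direct compensation ($d=1$). Define

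$$H(s)=\frac{\det\big(I+\mu s^2G(s)\big)}{1+\mu s^2G_{33}(s)}.$$

By (5), $H(\infty)=(1+\mu)^2$.

**Theorem 1:** Under these hypotheses, let the loop be well posed and let $w=0$. Suspend a single mass $\mu$ on a link of length $\ell$. Then either hover is unstable for a nonempty open set of lengths $\ell$, or, for every $s>0$, one has $H(s)>0$ and

$$G_{11}(0)+G_{22}(0)\ \ge\ \frac{\ln H(s)}{\mu s^2}. \tag{6}$$

The right side is positive for large $s$. In particular, if the equilibrium is exponentially stable and all nearby constant forces produce zero static error, then some open interval of lengths makes hover unstable.

**Proof:** *Step 1: a criterion for instability.* For this load, $M(0)=\mu e_ze_z^{\mathsf T}$. Since $1+\mu d\ne0$, the relations (2), (4) and $\hat f_d=f_d$ can be solved for $f_d$ near hover. The result is a $C^1$ differential equation. Near hover, its solutions have $|\dot f_d|\le\beta_1$, so they are Filippov solutions of the full loop with $\eta\equiv0$. An eigenvalue of its linearization in $\mathbb C_+=\{\operatorname{Re}s>0\}$ therefore implies instability. The set of lengths with such an eigenvalue is open. Assume that it is empty.

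Put $\tau=\ell/g$, and let $y$ be the displacement of the payload. For signals proportional to $e^{st}$, the linearized equations are

$$p=\operatorname{diag}(1+\tau s^2,1+\tau s^2,1)\,y,\qquad \varphi=-\mu s^2y,\qquad p=G(s)\varphi .$$

The Jacobian of (1), (4) has no eigenvalue in $\mathbb C_+$. Hence any solution with $y\ne0$ and $s\in\mathbb C_+$ extends to an eigenvector of the loaded loop. It follows that

$$\Delta(s,\tau)=\det\big(\operatorname{diag}(1+\tau s^2,1+\tau s^2,1)+\mu s^2G(s)\big)\ne0$$

for all $s\in\mathbb C_+$ and $\tau>0$.

*Step 2: a logarithm of $H$.* The function $\Delta$ is quadratic in $\tau$, with leading coefficient $s^4(1+\mu s^2G_{33})$ and constant term $\det(I+\mu s^2G)$. Neither vanishes identically. Apply Hurwitz's theorem to $\tau^{-2}\Delta$ as $\tau\to\infty$, and to $\Delta$ as $\tau\to0$. It shows that neither has a zero in $\mathbb C_+$. Thus the two roots $\tau_1(s),\tau_2(s)$ are finite and avoid $[0,\infty)$. With principal logarithms, define

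$$L(s)=\operatorname{Log}(-\tau_1(s))+\operatorname{Log}(-\tau_2(s))+4\operatorname{Log}s .$$

The sum over the roots is locally a contour integral of $\operatorname{Log}(-\tau)\,\partial_\tau\Delta/\Delta$, so $L$ is holomorphic on $\mathbb C_+$. It is real for $s>0$ by conjugate symmetry. Vieta's formula gives $e^L=H$.

*Step 3: concavity.* In the first quadrant, $\operatorname{Im}L$ is bounded and harmonic, and

$$\operatorname{Im}L>-2\pi+4\arg s.$$

It vanishes on the positive real axis, and its lower limit on the positive imaginary axis is nonnegative. The maximum principle for bounded harmonic functions, which permits the two exceptional points $0$ and $\infty$, gives $\operatorname{Im}L\ge0$ in the quadrant.

By Lemma 2, $\Psi(x)=L(\sqrt x)$ is concave on $(0,\infty)$. Expanding $H$ at the origin gives

$$\Psi(x)=\mu\big(G_{11}(0)+G_{22}(0)\big)x+O(x^{3/2}).$$

A concave function lies below its tangent at $0$, which is (6).

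Finally, under exponential stability, the implicit function theorem identifies $G(0)$ with the derivative of the equilibrium position with respect to a constant force. Zero static error gives $G(0)=0$, which contradicts (6). ∎

**Remark 1:** The value $(1+\mu)^2$ of $H$ corresponds to a free mass. Any $s_b>0$ with $H(s_b)\ge1+\mu$ can therefore be read as a bandwidth of the loop. Tolerating all lengths forces $G_{11}(0)+G_{22}(0)\ge\ln(1+\mu)/(\mu s_b^2)$.

The threshold is explicit for the structure in [1]. With diagonal weights, inactive constraints and continuous updates, the linearized law on a horizontal axis has the form

$$\dot a=-k_pp-k_vv-k_aa-k_f\hat f_d . \tag{7}$$

Its static error per unit force is $(k_a-k_f)/k_p$.

**Theorem 2:** Let $k_p,k_v,k_a,k_f>0$ and $\kappa=k_vk_a-k_p>0$. Consider the linearized axis (7), with an exact estimate and a single payload of mass $\mu>0$ and length $\ell$. If $(k_a-k_f)/k_p\ge1/k_v$, the axis is exponentially stable for all $\mu$ and $\ell$. Otherwise, it is exponentially stable exactly when

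$$\ell<\ell^*=gk_f\Big(\frac1{k_vk_f-\kappa}-\frac\mu\kappa\Big), \tag{8}$$

and it has an eigenvalue in $\mathbb C_+$ when $\ell>\ell^*$.

**Proof:** With $\Omega=g/\ell$, the characteristic polynomial is

$$P(s)=(s^3+k_as^2+k_vs+k_p)(s^2+\Omega)+\mu\Omega s^2(s+k_a-k_f).$$

Write $P(i\sqrt x)=P_e(x)+i\sqrt x\,P_o(x)$. Both parts are quadratics with positive leading and constant coefficients, and

$$P_o(x)=(k_v-x)(\Omega-x)-\mu\Omega x .$$

The roots of $P_o$ satisfy $0<x_1<\min(k_v,\Omega)$ and $x_2>\max(k_v,\Omega)$. With $x^*=k_v-\kappa/k_f$, substitution gives

$$P_e(x_j)=k_f(\Omega-x_j)(x^*-x_j).$$

By the Hermite–Biehler theorem, $P$ is Hurwitz exactly when $P_e(x_1)<0<P_e(x_2)$. Since $x^*<k_v<x_2$, this reduces to $x^*<x_1$.

The condition is automatic when $x^*\le0$, which is equivalent to $(k_a-k_f)/k_p\ge1/k_v$. When $x^*>0$, it is equivalent to $P_o(x^*)>0$, which is (8). If $\ell>\ell^*$, then $x_1<x^*<x_2$. In that case $P$ has no root on the imaginary axis and is not Hurwitz. ∎

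### C. Finite-Time Controller Design

Choose any $\nu\in(0,1)$ and any gains $\lambda_1,\dots,\lambda_5>0$. Set

$$r_1=1+12\nu,\qquad r_2=1+8\nu,\qquad r_3=1+4\nu .$$

The controller has two parts. The first removes the constant component of the estimate and shifts the set-point against the remainder:

$$\sigma=\hat f_d-\zeta,\qquad \dot\zeta=\lambda_4\lceil\sigma\rfloor^{\frac1{1+\nu}},\qquad p_s=-\lambda_5\lceil\sigma\rfloor^{\frac{1+10\nu}{1+\nu}} . \tag{9}$$

The second tracks the shifted set-point:

$$S=\lceil a+\hat f_d\rfloor^{r_1/r_3}+\lambda_2\lceil v\rfloor^{r_1/r_2}+\lambda_1(p-p_s),\qquad
\dot a=u=-\lambda_3\lceil S\rfloor^{(1-\nu)/r_1}. \tag{10}$$

By (1), this is implemented through $(-T\omega_y,\ T\omega_x,\ -\dot T)^{\mathsf T}=R^{\mathsf T}u$ and $\omega_z=0$.

The filter (9) is a nonlinear relative of the negative imaginary function $-s/(s+1)$, and it draws energy from the load at every frequency. The exponents are chosen so that the energy returned through the tracking error is of higher order. Hover is the origin of $(x,\eta)$, where

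$$x=(p,v,\tilde a,\chi,\tilde\zeta),\qquad \tilde a=a+w+\mu ge_z,\qquad \tilde\zeta=\zeta-w-\mu ge_z .$$

**Theorem 3:** Fix $\nu\in(0,1)$ and arbitrary positive gains in (3), (9) and (10). For every load there are $\epsilon,C>0$ with the following properties. Suppose that Assumption 1 holds with $\bar\delta\le\epsilon$, and that $|x(0)|+|\eta(0)|\le\epsilon$.

(i) Every solution exists for all $t\ge0$, has $\hat f_d=f_d$ after a finite time, and satisfies

$$|p(t)|+|v(t)|+|\chi(t)|\le C\big((1+t)^{-1/(10\nu)}+\bar\delta\big). \tag{11}$$

(ii) For constant wind, hover is locally asymptotically stable.

(iii) Without a load, $\limsup_{t\to\infty}|p(t)|\le C\bar\delta^{\,1+10\nu}$. If the wind is also constant, hover is reached in finite time.

**Proof:** Put $e=p-p_s$, $b=\dot v$, $\xi=(e,v,b)$ and $N=2+10\nu$. Homogeneity refers to the weights $(r_1,r_2,r_3)$ on $\xi$, with gauge

$$\rho=|e|^{1/r_1}+|v|^{1/r_2}+|b|^{1/r_3}.$$

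Steps 1–5 assume $\eta\equiv0$, so that $a+\hat f_d=b$. Step 6 treats the observer transient.

*Step 1: a control Lyapunov function.* The construction adapts those of [10] and [11] to vectors. Since $r_1+r_3=2r_2$, the functions

$$\Phi(b)=\tfrac{r_3}{2r_2}|b|^{2r_2/r_3},\qquad \Phi^*(y)=\tfrac{r_1}{2r_2}|y|^{2r_2/r_1}$$

are strictly convex conjugates. With $y=\lambda_1e+\lambda_2\lceil v\rfloor^{r_1/r_2}$, one has $S=\nabla\Phi(b)+y$. Hence $S=0$ exactly when $b=-\nabla\Phi^*(y)$.

Consider the auxiliary system $\dot e=v$, $\dot v=-\nabla\Phi^*(y)$. The function $V_0=|v|^2/2+\Phi^*(\lambda_1e)/\lambda_1$ has derivative

$$\dot V_0=-v\cdot\big(\nabla\Phi^*(y)-\nabla\Phi^*(\lambda_1e)\big).$$

This is negative for $v\ne0$, because $y-\lambda_1e$ is a positive multiple of $v$. The derivative of $e\cdot v$ is negative when $v=0$ and $e\ne0$. For large $K$, the function

$$V_1=KV_0^{(r_1+r_2)/(2r_2)}+e\cdot v$$

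is therefore positive definite, and its derivative along the auxiliary system is negative definite by Lemma 1.

By Young's inequality, $V_2=\Phi(b)+b\cdot y+\Phi^*(y)$ is nonnegative and vanishes exactly when $S=0$. It is $C^1$, so its gradient vanishes there too. Moreover, $\nabla_bV_2=S$. Define

$$V=\Big(V_1^{2r_2/(r_1+r_2)}+V_2\Big)^{(2+14\nu)/(2r_2)} .$$

This function is positive definite and homogeneous of degree $2+14\nu$. It is $C^1$, because the degrees $2r_2$ and $2+14\nu$ exceed every weight. For $\xi\ne0$, the gradient $\nabla_bV$ is a positive multiple of $S$.

The functions $X=\nabla_eV\cdot v+\nabla_vV\cdot b$ and $Y=|\nabla_bV|\,|S|^{1/r_1}$ are homogeneous of degree $N$. By construction, $X<0$ when $Y=0$ and $\xi\ne0$. Lemma 1 gives $K_0>0$ with

$$X-K_0Y\le-c\rho^N. \tag{12}$$

*Step 2: the tracking error.* Define

$$z=(\chi,\tilde\zeta),\qquad \gamma=|\sigma|^{1/(1+\nu)},\qquad \Lambda=|z|+\gamma+|\dot w| .$$

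All estimates below hold for small $x$ and $\bar\delta$, so that $\rho,\Lambda\le1$. By Lemma 3(a), $(I+M)b=\tilde a+\varphi_0(\chi)$. Differentiating gives

$$\dot b=(I+M)^{-1}u+O(\Lambda+\rho^{1+4\nu}). \tag{13}$$

Also $|u|\le C\rho^{1-\nu}$, $\dot\varphi=\dot b-u-\dot w$ and $\dot\sigma=\dot\varphi+\dot w-\dot\zeta$. Consequently,

$$|\dot\varphi|+|\dot\sigma|\le C(\Lambda^{1-\nu}+\rho^{1-\nu}),\qquad |\dot p_s|\le C\gamma^{9\nu}|\dot\sigma| . \tag{14}$$

Since $(I+M)^{-1}\succeq cI$, for small $S\ne0$ one has

$$\nabla_bV\cdot(I+M)^{-1}u\le-c|S|^{-\nu/r_1}Y\le-K_0Y .$$

The outer inequality also holds at $S=0$. This is where the unknown mass is absorbed.

Now use $\dot e=v-\dot p_s$ and (12)–(14), together with $|\nabla_eV|\le C\rho^{1+2\nu}$ and $|\nabla_bV|\le C\rho^{1+10\nu}$:

$$\dot V\le-c\rho^N+C\big(\rho^{1+2\nu}\Lambda^{1+8\nu}+\rho^{2+\nu}\Lambda^{9\nu}+\rho^{1+10\nu}\Lambda+\rho^{N+4\nu}\big).$$

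Each mixed term has total degree $N$ and a positive power of $\Lambda$. Young's inequality yields, for small $\rho$,

$$\dot V\le-c\rho^N+C\Lambda^N. \tag{15}$$

*Step 3: the energy balance.* Let

$$W=E+\varphi\cdot p+\lambda_5\frac{1+\nu}{2+11\nu}\,\gamma^{2+11\nu}.$$

The cross term is of the kind used for negative imaginary systems [7]. The gradient of the last term with respect to $\sigma$ is $-p_s$. By Lemma 3(b),

$$\dot W=\dot\varphi\cdot p-p_s\cdot(\dot\varphi+\dot w-\dot\zeta)=\dot\varphi\cdot e-p_s\cdot\dot w-\lambda_4\lambda_5\gamma^N .$$

Since $|e|\le\rho^{1+12\nu}$ and $|p_s|=\lambda_5\gamma^{N-1}$, (14) and Young's inequality give

$$\dot W\le-c\gamma^N+C|\dot w|^N+C(\Lambda+\rho)^{N+\nu}. \tag{16}$$

*Step 4: dissipation of the load state.* Let $\mathcal A=\operatorname{diag}(A_L,0)$ and $\mathcal C=[\,C_L\ \ {-I}\,]$. Since $\sigma=\varphi-\tilde\zeta$,

$$\dot z=\mathcal Az+O(|z|^2+|b|+\gamma+|\dot w|),\qquad \sigma=\mathcal Cz+O(|z|^2+|b|).$$

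By Lemma 3(c), the two diagonal blocks are observable and have disjoint spectra. Hence $(\mathcal C,\mathcal A)$ is observable. As in the standard construction for linear output-to-state stability [13], choose $\mathcal L$ so that $\mathcal A-\mathcal L\mathcal C$ is Hurwitz, with Lyapunov matrix $\mathcal P\succ0$. Because $|\sigma|\le\gamma$,

$$\dot z=(\mathcal A-\mathcal L\mathcal C)z+O(|z|^2+|b|+\gamma+|\dot w|).$$

Put $Z=(z^{\mathsf T}\mathcal Pz)^{N/2}$. Young's inequality and $|b|^N\le\rho^{N+\nu}$ give

$$\dot Z\le-c|z|^N+C(\gamma^N+|\dot w|^N+\rho^{N+\nu}). \tag{17}$$

*Step 5: a Lyapunov function for the loop.* Let $U=W+\epsilon_1Z+\epsilon_2V$. First choose $\epsilon_1>0$ so small that the $\gamma^N$ term of (17) is absorbed by (16). Then choose $\epsilon_2>0$ so small that the $|z|^N$ and $\gamma^N$ contributions of (15) are absorbed as well. Finally, shrink the neighborhood and $\bar\delta$ to absorb the terms of degree $N+\nu$. This gives

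$$\dot U\le-c(|z|+\gamma+\rho)^N+C|\dot w|^N. \tag{18}$$

It remains to check the sign of $U$. One has

$$|\varphi|\le C(|\chi|+\rho^{1+4\nu}),\qquad |p|\le\rho^{1+12\nu}+\lambda_5\gamma^{1+10\nu}. \tag{19}$$

Lemma 3(b) and Young's inequality then give

$$E+\varphi\cdot p\ge c|\chi|^2-C\big(\rho^{2+16\nu}+\gamma^{2+20\nu}+\rho^{1+4\nu}\gamma^{1+10\nu}\big).$$

For any $\theta>0$, the mixed term is at most $\theta\rho^{2+14\nu}+C_\theta\gamma^{2+14\nu}$. Near the origin, the negative terms are thus dominated by $\epsilon_2V\ge c\rho^{2+14\nu}$ and by the last term of $W$. Therefore

$$c\big(|\chi|^2+|z|^N+\gamma^{2+11\nu}+\rho^{2+14\nu}\big)\le U\le C(|z|+\gamma+\rho)^2. \tag{20}$$

So $U$ is positive definite in $x$, and $|p|^2+|v|^2+|\chi|^2\le CU$. By (18) and (20), $\dot U\le-cU^{1+5\nu}+C\bar\delta^N$. If the observer is exact from time $t_1$, comparison gives

$$U(t)\le\max\Big\{\big(U(t_1)^{-5\nu}+c(t-t_1)\big)^{-1/(5\nu)},\ C\bar\delta^2\Big\}, \tag{21}$$

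where the first entry is read as zero if $U(t_1)=0$.

*Step 6: the observer transient.* Whether or not $\eta=0$, the force $\varphi$ is a smooth function of $(\chi,\tilde a)$, and $\dot{\tilde a}=u+\dot w$. The input $u$ is continuous in $(x,\eta)$ and vanishes at the origin. On a small compact neighborhood, and for small $\bar\delta$, it follows that $|\dot f_d|\le\delta_0$ and $|\dot x|\le C$. The thrust there satisfies $T\ge g/2-|\tilde a|>0$.

By Lemma 4, $\eta$ stays small and vanishes at a time $t_1$ that tends to zero with $|\eta(0)|$. Until then, $x$ moves by at most $Ct_1$. Afterwards, as long as the state remains in the neighborhood, $\eta=0$ and (21) holds. For small initial data and small $\bar\delta$, (21) prevents the state from reaching the boundary. This proves (i), and taking $\bar\delta=0$ proves (ii).

*Step 7: the unloaded vehicle.* Here $\varphi=0$. After time $t_1$,

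$$z=-\sigma,\qquad \dot\sigma=-\lambda_4\lceil\sigma\rfloor^{1/(1+\nu)}+\dot w .$$

Hence $\limsup\gamma\le\bar\delta/\lambda_4$ and $\limsup\Lambda\le C\bar\delta$. Then (15) gives $\limsup\rho\le C\bar\delta$, and (19) gives the bound in (iii).

For constant wind, $\sigma$ and $\Lambda$ vanish in finite time. From then on, (15) gives $\dot V\le-cV^{(2+10\nu)/(2+14\nu)}$, so $\xi$ also vanishes in finite time. ∎

**Remark 2:** The controller (9), (10) has the form (4) with $x_c=(T,\zeta)$. It is locally Hölder continuous with exponent $(1-\nu)/(1+12\nu)$, which tends to one as $\nu\to0$. The obstruction of Theorem 1 is therefore absent from every Hölder class with exponent below one. The decay power in (11) can also be made arbitrarily large.

**Remark 3:** Theorem 3 is local. Its neighborhood depends on the load and may be very small, especially for small $\nu$. The design uses unbounded incremental gain at hover, and no claim is made under sampling, measurement noise or inner-loop lag.

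## IV. Numerical Example

This section evaluates (8) for the data of [1]. No simulation or flight test is reported. The vehicle and payload masses in [1] give $\mu=0.163/1.05\approx0.155$ and a hover thrust $T_0=(1+\mu)g\approx11.33\ \mathrm{m/s^2}$. On one axis with tilt angle $\vartheta$, the weights of [1] give, to second order, the cost

$$1500p^2+400v^2+125\vartheta^2+10\dot\vartheta^2 .$$

The MPC is idealized here by the continuous-time, infinite-horizon regulator for this cost, with the attitude reference trimmed to the estimated force so that $k_f=k_a$. Spectral factorization gives

$$k_p^2=150T_0^2,\qquad k_v^2-2k_pk_a=40T_0^2,\qquad k_a^2-2k_v=12.5 .$$

Thus $(k_p,k_v,k_a)\approx(138.8,\ 95.4,\ 14.26)$, and $\ell^*\approx0.99$ m. Every longer cable makes this idealized loop unstable, although the estimate is exact. With these state gains, all lengths are tolerated only if $k_f$ is reduced to about $0.90k_a$ or less. That leaves a static error of at least about 1 cm per newton.

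The instability is slow. A first-order expansion in $\mu$ gives a growth rate near $0.003\ \mathrm{s^{-1}}$ at $\ell=2$ m, which friction can mask. The example therefore does not contradict the experiments of [1], which use a finite horizon and do not report the cable length.

## V. Conclusion

For a well-posed, time-invariant $C^1$ controller, even an exact disturbance estimate cannot reconcile exponential rejection of constant wind with stability for all cable lengths. The obstruction holds at every payload mass and is measured by a lower bound on the static error. A set-point shift combined with finite-time tracking removes it locally, using the same observer and one set of gains for all hanging chains. It remains open whether a Lipschitz controller can do the same, and whether the region of attraction can be made uniform over all loads.
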